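# Log-concave weights on matroid matchings: universality and hardness of counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted matching forests induce a valuated delta-matroid, and so does every valuated matroid whose elements are joined in pairs. In counting, the counterpart of a valuated matroid is a log-concave (Lorentzian) weight on the bases of a matroid. We show that the counterpart of this closure property fails completely. Every positive function on the even subsets of a finite set is obtained exactly by summing, over matroid matchings, a weight which is Lorentzian and has a Lorentzian dual.

We also show that it is NP-hard to approximate the total weight of the perfect matroid matchings within a factor $c^n$, where $n$ is the number of elements and $c>1$ is a constant. This holds for self-dual Lorentzian weights which are direct sums of two fixed blocks, on eight and on two elements. The same hardness holds for the common bases of two matroids with Lorentzian weights, if no condition is imposed on the duals. The weights in these results are not uniform, and the unweighted counting problem is left open.

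## 1 Introduction

Let $V$ be a finite set. A *pairing* $L$ on $V$ is a set of disjoint two-element subsets of $V$. For $M\subseteq L$, let $\partial M$ be the union of the pairs in $M$. The elements of $V\setminus\partial L$ are the *terminals*, and $L$ is *perfect* if there is no terminal. Given a matroid on $V$, a set $M\subseteq L$ is a *matroid matching* if $\partial M$ is independent, and a *perfect* one if $\partial M$ is a base. We identify subsets of $V$ with vectors in $\{0,1\}^V$.

A *weight* on $V$ is a nonzero function $g:2^V\to\mathbf R_{\ge0}$. Its *dual* is $g^*(S)=g(V\setminus S)$, and its generating polynomial is $P_g(x)=\sum_S g(S)\prod_{v\in S}x_v$. The *direct sum* of weights on disjoint sets $V_1,V_2$ is $(g_1\oplus g_2)(S)=g_1(S\cap V_1)\,g_2(S\cap V_2)$. A weight $g$ and a pairing $L$ *induce* the function

$$
(g/L)(S)=\sum_{M\subseteq L}g(S\cup\partial M)\qquad(S\subseteq V\setminus\partial L). \tag{1}
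$$

If $L$ is perfect, we write $Z(g,L)=(g/L)(\emptyset)$.

Suppose that the support of $g$ is the base family of a matroid of rank $r$. For $T\subseteq V$ with $|T|=r-2$, the *link* of $g$ at $T$ is the symmetric matrix indexed by $V\setminus T$ with zero diagonal and off-diagonal entries $g(T\cup\{u,v\})$. The weight $g$ is *Lorentzian* if every link has at most one positive eigenvalue. Equivalently, $P_g$ and all its nonzero partial derivatives are log-concave on the positive orthant [4]. We call $g$ *doubly Lorentzian* if both $g$ and $g^*$ are Lorentzian.

### 1.1 Background

A function $f:2^V\to\mathbf R\cup\{-\infty\}$, not identically $-\infty$, is a *valuated delta-matroid* in the sense of Takazawa [18] if it has the following property.

**(V-SDM)** For all $S_1,S_2\subseteq V$ and $s\in S_1\triangle S_2$, there is $t\in S_1\triangle S_2$ with
$$f(S_1\triangle\{s,t\})+f(S_2\triangle\{s,t\})\ge f(S_1)+f(S_2).$$

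If the sets with finite value all have the same size, then $f$ is a *valuated matroid*. Takazawa proved that the optimal weights of Giles' matching forests [10], as a function of the root set, satisfy (V-SDM). He proposed this as an explanation of their tractability, which their representation as matroid matchings had not provided.

The underlying closure property is general. If $f$ is a valuated delta-matroid, then so is

$$
S\mapsto\max_{M\subseteq L}f(S\cup\partial M), \tag{2}
$$

unless it is identically $-\infty$. This is a case of the composition theorem of Kobayashi, Murota and Tanaka [13], extended to Takazawa's setting by Murota [14].

Formula (1) is the counting version of (2), and Lorentzian weights are the counting version of valuated matroids. Indeed, Brändén and Huh [4] proved that a function $f$ on the $r$-subsets of $V$ is a valuated matroid if and only if $q^f$ is Lorentzian for every $q\ge1$, where $q^{-\infty}=0$. The weights $q^f$ are then doubly Lorentzian, since valuated matroids are closed under duality. A general Lorentzian weight need not have a Lorentzian dual; see [17] for the dual class.

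Fully polynomial randomized approximation schemes (FPRAS) are known for the two classical special cases of matroid matching.

- For graphs, Jerrum and Sinclair [12] gave an FPRAS for all matchings, and one for perfect matchings appeared recently [16].
- For matroids, log-concavity gave an FPRAS for the bases of one matroid [1]. Schemes for the common bases of two matroids appeared recently [7, 15], and Chen and Liu [7] also treat weights under log-concavity hypotheses.

Two questions follow. Is there a counting version of valuated delta-matroids which contains the doubly Lorentzian weights and is preserved by (1)? Does log-concavity give an FPRAS for matroid matchings?

Polynomials with the half-plane property offer a partial answer to the first question. Multiaffine ones have delta-matroid supports [3] and give rise to valuated delta-matroids [8]. However, they exclude some matroids, such as the Fano matroid [3, 9].

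### 1.2 Contributions

We answer both questions in the negative, the second unless $\mathrm{NP}=\mathrm{RP}$. The first main result shows that the positive functions induced by (1) obey no constraint other than parity.

**Theorem 1.** *Let $U$ be a finite set, and let $h:2^U\to\mathbf R_{\ge0}$ be positive on the sets of even size and zero on the sets of odd size. Then $h=g/L$ for some doubly Lorentzian weight $g$ and some pairing $L$ with terminal set $U$.*

In particular, the theorem of Brändén and Huh has no extension to valuated delta-matroids with the following properties.

**Corollary 2.** *No class $\mathcal C$ of weights satisfies all of the following:*

(i) *$\mathcal C$ contains every doubly Lorentzian weight;*

(ii) *if $g\in\mathcal C$ and $g/L\ne0$, then $g/L\in\mathcal C$;*

(iii) *if $q^f\in\mathcal C$ for every $q\ge1$, then $f$ satisfies* (V-SDM).

The proofs rest on one small weight. Let $J=\{1,2,3,4\}$, $X=\{5,6\}$ and $Y=\{7,8\}$. For a four-element set $B\subseteq J\cup X\cup Y$, let $\varphi(B)$ be the entry in row $|B\cap X|$ and column $|B\cap Y|$ of

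$$
\begin{pmatrix}7&4&1\\4&6&4\\1&4&7\end{pmatrix},
$$

where rows and columns are numbered $0,1,2$. Set $\varphi=0$ on the sets of other sizes. Let $\nu$ be the weight on a two-element set which is $1$ on the singletons and $0$ otherwise. Every direct sum of copies of $\varphi$ and $\nu$ is Lorentzian and equal to its dual (see § 2).

**Theorem 3.** *There is a constant $c>1$ for which the following problem is NP-hard. Given a direct sum $g$ of copies of $\varphi$ and $\nu$ on $n$ elements, and a perfect pairing $L$, approximate $Z(g,L)$ within a factor $c^n$.*

Matroid intersection corresponds to pairings between two direct summands. Such pairings preserve the doubly Lorentzian property, up to complementing the terminals on one side (Proposition 6). The next theorem shows that even this case is hard without the condition on the duals.

**Theorem 4.** *There is a constant $c>1$ for which the following problem is NP-hard. Given Lorentzian weights $g_1,g_2$ on the same $n$-element set, approximate $\sum_S g_1(S)g_2(S)$ within a factor $c^n$. Here each $g_i$ is given as a direct sum of copies of three fixed integer weights, each on at most five elements.*

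The closest earlier hardness results are those for the ordered phases of the six-vertex and eight-vertex models, due to Cai, Liu and Lu [5] and to Cai, Liu, Lu and Yu [6]. The four-terminal functions of § 2.2 are vertex weights of these kinds. Our plan of amplifying such a function and reducing from the maximum cut problem follows these papers. The new point is that log-concave weights can induce such functions. We give a self-contained amplification, since Theorem 1 needs its limit explicitly.

The weight $\varphi$ was suggested by the fact that Lorentzian polynomials satisfy the reverse Khovanskii–Teissier inequality only with a weaker constant than volume polynomials do; see Hu and Xiao [11].

In § 2 we verify the small examples. Theorem 1 and Corollary 2 are proved in § 3, and Theorems 3 and 4 in § 4.

## 2 Lorentzian weights and pairings

In this section, we collect basic facts and construct two functions with four terminals.

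### 2.1 Basic facts

A *selector* is a weight which is positive on the singletons and zero elsewhere. It is *uniform* if its nonzero values are $1$. Thus $\nu$ is a uniform selector.

**Lemma 5.** *Selectors are doubly Lorentzian. A direct sum of Lorentzian (resp., doubly Lorentzian) weights is Lorentzian (resp., doubly Lorentzian).*

*Proof.* A selector has rank one, so it has no link. A link of its dual is a nonnegative symmetric $3\times3$ matrix with zero diagonal. Its trace is zero and its determinant is nonnegative, so it cannot have two positive eigenvalues.

Let $g_i$ be Lorentzian of rank $r_i$ on $V_i$ for $i=1,2$. The support of $g_1\oplus g_2$ is the base family of the direct sum of the two matroids. The link at $T$ is zero unless $(|T\cap V_1|,|T\cap V_2|)$ is $(r_1-2,r_2)$, $(r_1,r_2-2)$ or $(r_1-1,r_2-1)$.

In the first two cases, the link is a nonnegative multiple of a link of $g_1$ or $g_2$, padded with zeros. In the last case, it has the form $ab^\top+ba^\top$. Each of these matrices has at most one positive eigenvalue. Finally, $(g_1\oplus g_2)^*=g_1^*\oplus g_2^*$. □

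The next statement is a direct consequence of the closure properties in [4]. We record it only for comparison with Theorem 1.

**Proposition 6.** *Let $g_1,g_2$ be doubly Lorentzian weights on disjoint sets $V_1,V_2$. Suppose that every pair in $L$ meets both sets, and let $U_2=V_2\setminus\partial L$. Then the function $S\mapsto((g_1\oplus g_2)/L)(S\triangle U_2)$ is zero or doubly Lorentzian.*

*Proof.* Its generating polynomial is obtained from $P_{g_1}P_{g_2^*}$ by applying $\partial/\partial x_u+\partial/\partial x_v$ for each $\{u,v\}\in L$ and then setting the paired variables to zero. Both operations map a Lorentzian polynomial to a Lorentzian polynomial or to zero [4, Theorem 2.10 and Corollary 2.11]. For the dual, start from $P_{g_1^*}P_{g_2}$. □

### 2.2 Two small examples

We check links by the following reduction. Suppose that the index set of a link $A$ is partitioned into classes $C_1,\dots,C_k$, and that $A_{uv}=w_{ij}\ge0$ for all distinct $u\in C_i$ and $v\in C_j$.

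A vector supported on $C_i$ with coordinate sum zero is an eigenvector with eigenvalue $-w_{ii}\le0$. The orthogonal complement of these vectors has the basis $\chi_{C_i}/|C_i|$, where $\chi_{C_i}$ is the characteristic vector of $C_i$. In this basis, the quadratic form of $A$ has the *reduced matrix*

$$
\bar A_{ij}=w_{ij}\quad(i\ne j),\qquad \bar A_{ii}=\left(1-\frac1{|C_i|}\right)w_{ii}.
$$

Hence $A$ and $\bar A$ have the same number of positive eigenvalues.

**Lemma 7.** *The weight $\varphi$ is Lorentzian, and $\varphi^*=\varphi$.*

*Proof.* Complementation rotates the defining matrix through $180^\circ$, which leaves it unchanged. The support of $\varphi$ is the base family of a uniform matroid.

By the symmetry between $X$ and $Y$, it suffices to consider the sets $T$ for which $(|T\cap J|,|T\cap X|,|T\cap Y|)$ is $(2,0,0)$, $(1,1,0)$, $(0,1,1)$ or $(0,2,0)$. Take as classes the nonempty sets among $J\setminus T$, $X\setminus T$ and $Y\setminus T$. The reduced matrices are, respectively,

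$$
\begin{pmatrix}7/2&4&4\\4&1/2&6\\4&6&1/2\end{pmatrix},\quad
\begin{pmatrix}8/3&1&6\\1&0&4\\6&4&2\end{pmatrix},\quad
\begin{pmatrix}9/2&4&4\\4&0&7\\4&7&0\end{pmatrix},\quad
\begin{pmatrix}3/4&4\\4&7/2\end{pmatrix}.
$$

In each matrix the leading $2\times2$ minor is negative, so there are a positive and a negative eigenvalue. This settles the last matrix. The first three have determinants $407/8$, $10/3$ and $7/2$. These are positive, so the remaining eigenvalue is negative. □

For a function $\Gamma$ on $\{0,1\}^4$, its *matrix* has rows indexed by $z_1z_2$ and columns indexed by $z_3z_4$, both in the order $00,11,01,10$. We call $\Gamma$ *amplifiable* if its matrix is block diagonal of the form

$$
\begin{pmatrix}a&b\\b&a\end{pmatrix}\oplus C,
$$

where $a>b>0$ and $C$ is a nonnegative matrix whose row sums are less than $a-b$.

**First example.** Let $\Gamma_1=\varphi/\{X,Y\}$. Then $\Gamma_1(\emptyset)=\varphi(X\cup Y)=7$ and $\Gamma_1(J)=\varphi(J)=7$. For $|S|=2$, we have $\Gamma_1(S)=\varphi(S\cup X)+\varphi(S\cup Y)=2$. The matrix of $\Gamma_1$ is therefore

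$$
\begin{pmatrix}7&2\\2&7\end{pmatrix}\oplus\begin{pmatrix}2&2\\2&2\end{pmatrix}.
$$

Since $4<7-2$, the function $\Gamma_1$ is amplifiable.

**Second example.** Let $K$ and $W$ be disjoint sets with $|K|=3$ and $|W|=2$. For positive $p_0,p_1,p_2$, let $\psi_{p_0,p_1,p_2}$ give the value $p_{|B\cap W|}$ to each three-element set $B\subseteq K\cup W$, and zero to the other sets.

**Lemma 8.** *If $p_0p_2\le4p_1^2$, then $\psi_{p_0,p_1,p_2}$ is Lorentzian.*

*Proof.* The reduced matrices at an element of $K$ and at an element of $W$ are

$$
\begin{pmatrix}p_0/2&p_1\\p_1&p_2/2\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}2p_1/3&p_2\\p_2&0\end{pmatrix}.
$$

Neither has a positive determinant. □

Thus $\psi=\psi_{2,1,2}$ and $\psi'=\psi_{24,7,8}$ are Lorentzian. In $\psi\oplus\psi'$, pair the two copies of $K$ by a bijection. Name the terminals of $\psi$ as $1,4$ and those of $\psi'$ as $2,3$, and let $\Gamma_2$ be the induced function.

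The value $\Gamma_2(z)$ is zero unless $z_1+z_4=z_2+z_3$. If this common sum is $0$, $1$ or $2$, the value is $2\cdot24$, $3\cdot1\cdot7$ or $3\cdot2\cdot8$, respectively. Hence the matrix of $\Gamma_2$ is

$$
\begin{pmatrix}48&21\\21&48\end{pmatrix}\oplus\begin{pmatrix}21&0\\0&21\end{pmatrix}.
$$

Since $21<48-21$, the function $\Gamma_2$ is amplifiable.

## 3 Universality

In this section, we prove Theorem 1. The main step turns an amplifiable function into an arbitrarily strong interaction between two Boolean variables.

### 3.1 Networks

Let $\mathcal B$ be a set of weights. A *network over $\mathcal B$* consists of a direct sum $g$ of copies of members of $\mathcal B$, called *blocks*, and a pairing $L$. It *realizes* every positive multiple of $g/L$. Let $\langle\mathcal B\rangle$ be the set of functions which are pointwise limits of functions realized on a fixed terminal set.

To *join* two terminals $u,v$ is to add $\{u,v\}$ to the pairing. This restricts the induced function to $z_u=z_v$ and sums over the common value. Direct sums and joins are continuous operations, so $\langle\mathcal B\rangle$ is closed under both. It is also closed under positive scaling and under limits.

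To *negate* a terminal is to join it to one element of a new copy of $\nu$, whose other element takes its place as a terminal. This replaces the corresponding variable $z$ by $1-z$.

### 3.2 Amplification

For $\lambda>1$, define a function on $\{0,1\}^4$ by

$$
I_\lambda(z)=
\begin{cases}
\lambda&(z_1=z_2=z_3=z_4),\\
1&(z_1=z_2\ne z_3=z_4),\\
0&(\text{otherwise}).
\end{cases}
$$

**Lemma 9.** *If $\Gamma$ is amplifiable, then $I_\lambda\in\langle\{\Gamma\}\rangle$ for every $\lambda>1$. The approximating networks can be chosen so that every pair joins an element named $1$ or $4$ to an element named $2$ or $3$, and terminal $i$ is the element named $i$ of some block.*

*Proof.* Let $a,b,C$ be as in the definition, and let $\gamma<a-b$ be the largest row sum of $C$. For a positive integer $k$, put

$$
\eta=\left(\frac{a-b}{a+b}\right)^k,\qquad \zeta=\left(\frac{\gamma}{a+b}\right)^k.
$$

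Then $\eta\to0$ and $\zeta/\eta\to0$ as $k\to\infty$.

First, place $k$ copies of $\Gamma$ in a row. Join terminals $3$ and $4$ of each copy to terminals $1$ and $2$, respectively, of the next copy. The matrix of the induced function is the $k$th power of the matrix of $\Gamma$. Multiplying by $2(a+b)^{-k}$, we obtain a function $\Gamma^{(k)}$ with matrix

$$
\begin{pmatrix}1+\eta&1-\eta\\1-\eta&1+\eta\end{pmatrix}\oplus C_k,
$$

where every entry of $C_k$ lies in $[0,2\zeta]$.

Now arrange the values of $\Gamma^{(k)}$ in a different matrix $N$, with rows indexed by $z_1z_3$ and columns indexed by $z_2z_4$. The first block above gives the diagonal of $N$. Thus $N=D+R$, where $D$ is diagonal, with entry $1+\eta$ if $z_1=z_3$ and $1-\eta$ otherwise.

A nonzero entry of $R$ requires $z_2=1-z_1$ and $z_4=1-z_3$. Hence each row of $R$ has at most one nonzero entry, and $\|R\|\le2\zeta$ in the maximum absolute row sum norm.

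Second, let $\tau=\frac12\ln\lambda$ and $l=\lceil\tau/\eta\rceil$, and place $l$ copies of $\Gamma^{(k)}$ in a row. Join terminals $2$ and $4$ of each copy to terminals $1$ and $3$, respectively, of the next copy. In the new arrangement, the induced function is $N^l$. Expanding $(D+R)^l$ gives

$$
\|N^l-D^l\|\le(1+\eta+2\zeta)^l-(1+\eta)^l.
$$

As $k\to\infty$, we have $l\eta\to\tau$ and $l\zeta\to0$. Both powers on the right therefore tend to $e^\tau$. The diagonal entries of $D^l$ tend to $e^\tau$ if $z_1=z_3$, and to $e^{-\tau}$ otherwise. Hence $e^\tau N^l$ tends to $I_\lambda$.

The joins used have the types $3$–$1$, $4$–$2$, $2$–$1$ and $4$–$3$, and both constructions preserve the names of the terminals. This proves the last assertion. □

### 3.3 Realizing an arbitrary function

Let $\mathcal B$ consist of $\varphi$ and all selectors. By Lemmas 5 and 7, the weight of every network over $\mathcal B$ is doubly Lorentzian.

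Let $E_d$ be the function on $\{0,1\}^d$ which is $1$ on the two constant vectors and $0$ elsewhere. Applying Lemma 9 to $\Gamma_1$ gives

$$
E_4=\lim_{\lambda\to\infty}I_\lambda/\lambda\in\langle\mathcal B\rangle.
$$

Joining two terminals of $E_4$ gives $E_2$. Joining a terminal of $E_d$ to a terminal of $E_4$ gives $E_{d+2}$. Thus $E_d\in\langle\mathcal B\rangle$ for every even $d\ge2$.

*Proof for Theorem 1.* Let $\mathcal E$ be the family of subsets of $U$ of even size. Combine the following functions.

- For each $S\in\mathcal E$, take a copy of $E_{|S|+2}$ with terminals $a_S$, $b_S$ and $(S,u)$ for $u\in S$.
- Take a uniform selector with one element for each $S\in\mathcal E$, and join that element to $b_S$.
- For each $u\in U$, take a uniform selector with one element for each $S\in\mathcal E$ containing $u$, and one extra element. Join the element for $S$ to $(S,u)$. Negate the extra element, and name the resulting terminal $u$.

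This gives a function $F\in\langle\mathcal B\rangle$ with terminal set $U\cup\{a_S\mid S\in\mathcal E\}$. In an assignment of nonzero weight, the selector joined to the elements $b_S$ forces exactly one of the equality functions to take the all-one vector. If this is the one for $S'$, then the other selectors force $z_u=1$ exactly for $u\in S'$. Hence, for $S,S'\in\mathcal E$,

$$
F(S\cup\{a_{S'}\})=
\begin{cases}1&(S=S'),\\0&(S\ne S').\end{cases}
$$

Let $F'$ be a function close to $F$ which is realized by a network over $\mathcal B$. Define an $\mathcal E\times\mathcal E$ matrix $Q$ by $Q_{S,S'}=F'(S\cup\{a_{S'}\})$. It is close to the identity matrix. Since $h$ is positive on $\mathcal E$, we can choose $F'$ so that $Q$ is invertible and $w=Q^{-1}(h|_{\mathcal E})$ is positive.

Add a selector with values $w_S$, and join its element for $S$ to $a_S$. The resulting network realizes a function whose value at $S\in\mathcal E$ is $(Qw)_S=h(S)$.

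The weight of a network over $\mathcal B$ is supported on sets of a single size. By (1), the induced function is supported on sets of a single parity. It therefore vanishes on the odd subsets of $U$. Absorbing the scalar factor into the weight completes the proof. □

*Proof for Corollary 2.* Let $|U|=4$. Put $f(\emptyset)=f(U)=1$, put $f(S)=0$ for $|S|=2$, and put $f(S)=-\infty$ for odd $|S|$. By Theorem 1, (i) and (ii), we have $q^f\in\mathcal C$ for every $q\ge1$. However, $f$ violates (V-SDM) for $S_1=\emptyset$ and $S_2=U$, which contradicts (iii). □

## 4 Hardness of approximate counting

In this section, we prove Theorems 3 and 4 by a single reduction. For a graph $H$, let $\mathrm{mc}(H)$ be the maximum size of a cut. We use the following result.

**Theorem 10** (Berman and Karpinski [2]). *There is a constant $\delta\in(0,1)$ such that, given a cubic graph $H$ with $m$ edges and an integer $t$, it is NP-hard to distinguish $\mathrm{mc}(H)\ge t$ from $\mathrm{mc}(H)\le t-\delta m$.*

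### 4.1 The reduction

Fix an integer $\lambda$ with $\lambda^\delta\ge64$, and put $\varepsilon=\lambda^{-4}$. Negating terminals $3$ and $4$ of $I_\lambda$ gives

$$
A(z)=
\begin{cases}
\lambda&(z_1=z_2\ne z_3=z_4),\\
1&(z_1=z_2=z_3=z_4),\\
0&(\text{otherwise}).
\end{cases}
$$

Let $\Gamma$ be amplifiable. By Lemma 9, there are a network $\mathcal N$ over $\{\Gamma,\nu\}$ and a rational $\kappa>0$ such that $\kappa$ times the induced function is a function $\hat A$ with

$$
|\hat A(z)-A(z)|<\varepsilon\qquad(z\in\{0,1\}^4). \tag{3}
$$

Both $\mathcal N$ and $\kappa$ are independent of the input graph.

Let $H$ be a cubic graph with $m$ edges. For each edge $e=uv$, take a copy of $\mathcal N$. Its terminals $1,2$ are the *entry* and *exit* of $e$ at $u$, and its terminals $3,4$ are the entry and exit of $e$ at $v$. At each vertex, order the three edges cyclically, and join the exit of each edge to the entry of the next.

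This adds $2m$ pairs and leaves no terminal. Let $Z$ be the number induced by the resulting network. Then

$$
\kappa^mZ=\sum_{z\in\{0,1\}^{2m}}\ \prod_{e}\hat A(z^e), \tag{4}
$$

where $z$ assigns a value to each new pair and $z^e$ lists the four values at the terminals of $e$.

**Lemma 11.** *For every nonnegative function $\hat A$ satisfying* (3), *the right-hand side of* (4) *lies between $2^{-m}\lambda^{\mathrm{mc}(H)}$ and $8^m\lambda^{\mathrm{mc}(H)}$.*

*Proof.* If $A(z)>0$, then (3) gives $A(z)/2\le\hat A(z)\le2A(z)$.

For the lower bound, take a maximum cut. Give the three pairs at each vertex the value $0$ or $1$ according to the side of that vertex. This assignment alone contributes at least $2^{-m}\lambda^{\mathrm{mc}(H)}$.

For the upper bound, fix any $z$. Call an edge $e$ *bad* if $A(z^e)=0$, and let $\beta$ be the number of bad edges. Call a vertex *clean* if it is incident to no bad edge. The three pairs at a clean vertex have the same value, so $z$ defines a bipartition of the clean vertices.

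Among the edges with two clean ends, at most $\mathrm{mc}(H)$ have $A(z^e)=\lambda$. At most $4\beta$ edges are not bad but have an end which is not clean. Each bad edge contributes a factor less than $\varepsilon$. Therefore

$$
\prod_e\hat A(z^e)\le2^m\lambda^{\mathrm{mc}(H)+4\beta}\varepsilon^\beta=2^m\lambda^{\mathrm{mc}(H)}.
$$

Summing over the $4^m$ assignments proves the upper bound. □

### 4.2 Proofs of the hardness theorems

*Proof for Theorem 3.* Use $\Gamma=\Gamma_1$, and expand each copy of $\Gamma_1$ into a copy of $\varphi$ with its two pairs. The construction gives a direct sum $g$ of copies of $\varphi$ and $\nu$, and a perfect pairing $L$, with $Z=Z(g,L)$. There are $n=dm$ elements for a constant $d$.

By Lemma 11,

$$
\begin{aligned}
\mathrm{mc}(H)\ge t&\implies\kappa^mZ\ge2^{-m}\lambda^t,\\
\mathrm{mc}(H)\le t-\delta m&\implies\kappa^mZ\le8^m\lambda^{t-\delta m}\le8^{-m}\lambda^t.
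\end{aligned}
$$

These bounds differ by a factor $4^m$. Put $c=2^{1/(2d)}$. An approximation within a factor $c^n=2^{m/2}$ distinguishes the two cases, and Theorem 10 applies. □

*Proof for Theorem 4.* Use $\Gamma=\Gamma_2$, and expand each copy into $\psi\oplus\psi'$ with its three pairs. We color the blocks so that every pair joins a red element to a blue element.

Color the copies of $\psi$ red and the copies of $\psi'$ blue. The pairs inside $\Gamma_2$ then join different colors. Its terminals $1,4$ are red and its terminals $2,3$ are blue. By the last assertion of Lemma 9, both statements also hold for the network approximating $I_\lambda$.

Color the copy of $\nu$ which negates terminal $3$ red, and the copy which negates terminal $4$ blue. Now every pair inside $\mathcal N$ joins different colors, both entries are red, and both exits are blue. Hence the $2m$ pairs added at the vertices of $H$ also join different colors.

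Let $g_1$ and $g_2$ be the direct sums of the red blocks and of the blue blocks, respectively. They are Lorentzian by Lemmas 5 and 8. Identifying the two elements of each pair, we obtain

$$
Z=\sum_Sg_1(S)g_2(S).
$$

The gap argument in the proof for Theorem 3 completes the proof. □

### 4.3 Remarks

The hardness in Theorem 3 persists if matroid matchings of every size are counted, or if the pairing is enforced only by a fixed penalty. For $0<\theta<1$, define

$$
g_\theta(S)=\sum_{B\supseteq S}g(B)\,\theta^{|B\setminus S|},\qquad
Z_\theta(g,L)=\sum_Bg(B)\,\theta^{|\{p\in L\,:\,|p\cap B|=1\}|}.
$$

If $g$ is Lorentzian, then $g_\theta$ is positive on every independent set of the underlying matroid. Its generating polynomial $P_g(x+\theta\mathbf 1)$ is log-concave on the positive orthant.

**Theorem 12.** *There are a rational $\theta\in(0,1)$ and a constant $c>1$ such that, for the instances of Theorem 3, each of $Z(g_\theta,L)$ and $Z_\theta(g,L)$ is NP-hard to approximate within a factor $c^n$.*

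*Proof.* The map $g\mapsto g_\theta$ commutes with direct sums. Hence $Z(g_\theta,L)$ satisfies (4), with $\hat A$ computed from the modified blocks of $\mathcal N$.

For $Z_\theta(g,L)$, replace the equality constraint on each pair by the matrix $\left(\begin{smallmatrix}1&\theta\\\theta&1\end{smallmatrix}\right)$. For a pair joining an exit to an entry, absorb this matrix into the copy of $\mathcal N$ containing the exit. We again obtain (4) with a modified $\hat A$.

In both cases the modified function is nonnegative and tends to the original $\hat A$ as $\theta\to0$. Since $\mathcal N$ is fixed and (3) is strict, (3) still holds for some fixed rational $\theta>0$. Lemma 11 and the proof for Theorem 3 then apply unchanged. □

The hardness in Theorem 3 comes from the weights. Its underlying matroids are direct sums of uniform matroids, and their unweighted perfect matroid matchings can be counted through perfect matchings in a graph. Take the elements as vertices and the pairs as edges. For each block with $d$ elements and rank $r$, add $d-r$ vertices adjacent to all elements of that block. Each perfect matroid matching then corresponds to exactly $\prod(d-r)!$ perfect matchings, where the product is over the blocks. The FPRAS of [16] therefore applies to the unweighted versions of these instances.

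We have not decided whether there is an FPRAS for the unweighted matroid matchings, of all sizes, of an arbitrary matroid. Nor do our theorems cover the weights $q^f$ of a valuated matroid $f$, since $\log\varphi$ is not a valuated matroid. Unless $\mathrm{NP}=\mathrm{RP}$, the results above rule out an algorithm that works for all doubly Lorentzian weights.
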